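# The exact worst-case error of scalarization methods for convex multiple objective programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The nondominated set of a convex program with $k+1$ criteria is usually approximated by adaptive methods, and the optimal order $m^{-2/k}$ of their error after $m$ steps is known. We determine the optimal error itself, for every $k$ and every $m$. Consider all deterministic methods that access the problem only through $m$ convex scalarized subproblems, and measure the error by the gauge of the approximation. The least worst-case error is $\tan^2\theta_m$, where $\theta_m$ is the least angular radius of $m$ equal caps covering the nonnegative part of the unit sphere. It is attained without adaptation. A fixed list of weighted geometric means, independent of the problem and of its scaling, yields an optimal inner approximation together with Lagrange multipliers that certify it. Exact values are also obtained for local approximation, for the Hausdorff distance within a ball, and for nonconvex problems that become convex under a power transformation. Weighted sums alone reach the error $\varepsilon$ with at most $O(k^2\ln(k+1+1/\varepsilon))$ times the optimal number of subproblems.

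**Keywords** Multiple objective programming · Constrained optimization · Lagrange multipliers · Optimal algorithms · Sphere covering

## 1 Introduction

The bounds in the constraints of an optimization model are often negotiable. A decision maker then needs to know how the optimal solution and the prices of the constraints depend on these bounds. Klamroth and Tind (2007) proposed to obtain this information by treating the $k$ constraints as further criteria and approximating the nondominated set. Following Klamroth et al. (2002), they measure the error by the gauge of the current approximation, which makes it independent of the units of the criteria. For convex problems they give the bound $O(m^{-2/k})$ after $m$ iterations, and they note that the unit ball excludes a better order.

The same order appears throughout the literature. Rote (1992) proved it for sandwich algorithms in the plane, Kamenev (1992) for adaptive approximation in the Hausdorff distance (see Lotov et al. 2004), and Ararat et al. (2024) for an outer approximation method. Dudley (1974) and Bronshteyn and Ivanov (1975) constructed polytopes of this quality by projecting a net from a surrounding sphere onto the body. For the gauge error, Naszódi et al. (2020) showed that $e^{O(k)}\varepsilon^{-k/2}$ vertices suffice when $\varepsilon<1/2$. Daskalakis et al. (2016) compared the bicriteria chord algorithm with the best approximation of each instance, and Helfrich et al. (2025) constructed convex approximation sets from approximate weighted-sums solutions. These results do not identify the best accuracy that a given number of subproblems can guarantee, or a method that attains it.

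This paper answers both questions. For deterministic methods that solve $m$ convex scalarized subproblems, the least worst-case gauge error is

$$E_m=\tan^2\theta_m\qquad\text{for all }k\ge1,\ m\ge1,$$

where $\theta_m$ is the optimal covering radius of the nonnegative part of the unit sphere in $\mathbb R^{k+1}$ (Theorem 6). The lower bound allows arbitrary adaptation and the use of multipliers and curvature information. The optimal method needs none of this. It maximizes $m$ weighted geometric means whose exponents are the squared coordinates of the centers of an optimal covering. These subproblems can be solved in parallel, and no ideal point or facet enumeration is required. For two criteria the exponents are the Chebyshev nodes of $[0,1]$, and $E_m=\tan^2(\pi/(4m))$.

Several ingredients are classical. Weighted geometric means come from bargaining theory (Nash 1950; Kalai 1977). Their duality, stated in Theorem 1, is a form of the factorization theorem of Lozanovskii (1969); see also Csiszár et al. (1990). The use of a ball as an adversary goes back to Elekes (1986) and Bárány and Füredi (1987). Our method for the Hausdorff distance is the construction of Dudley and of Bronshteyn and Ivanov with a particular radius. The closest exact results known to us are those of Sukharev (1971) and Žilinskas (2013), who reduce optimal methods for Lipschitz problems to coverings of the decision space. To our knowledge, the exact values and the optimality statements below are new.

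Section 2 defines the problems and the competing methods. Section 3 gives an inequality for each of two scalarizations, and a limitation shared by all convex scalarizations. Section 4 combines them and discusses local approximation, Lagrangian relaxation and nonconvex problems. Section 5 lists what remains open.

## 2 Problem formulation

We put $d=k+1\ge2$ and number the components of vectors in $\mathbb R^d$ from $0$ to $k$. The relation $\geqq$ is understood componentwise, and $\mathbb R^d_{\geqq}$ and $\mathbb R^d_{\leqq}$ are the nonnegative and nonpositive orthants. The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is its closed unit ball. For $w,z\geqq0$, the vector $\sqrt{wz}$ has components $\sqrt{w_iz_i}$.

### 2.1 Constrained and multiple objective programs

For right-hand sides $b_1,\dots,b_k$, consider the constrained program (CP)

$$\max\{f(x):\ g_i(x)\ge b_i,\ i=1,\dots,k,\ x\in S\}\tag{1}$$

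and the associated multiple objective program (MOP)

$$\max\ z(x)=(f(x),g_1(x),\dots,g_k(x))^T\quad\text{s.t. }x\in S.\tag{2}$$

The set $Z=z(S)$ is assumed to be compact. As in Klamroth and Tind (2007), a reference point below the nondominated set is given. We move it to the origin and discard the solutions that do not lie above it, so that $Z\subseteq\mathbb R^d_{\geqq}$. We also assume that $Z$ contains a strictly positive vector. The set to be approximated is

$$D=(Z+\mathbb R^d_{\leqq})\cap\mathbb R^d_{\geqq}.$$

It has the same nondominated points as $Z$. The problem is called *convex* if $D$ is convex, which holds when $S$ is convex and the criteria are concave.

The *hull* of $z^1,\dots,z^m\in Z$ is the set $(\operatorname{conv}\{z^1,\dots,z^m\}+\mathbb R^d_{\leqq})\cap\mathbb R^d_{\geqq}$. The *error* of a set $B\subseteq D$ is

$$e(B,D)=\inf\{\varepsilon\ge0:\ D\subseteq(1+\varepsilon)B\}.$$

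If $B$ is a hull with gauge $\gamma$, this equals $\max_{z\in D}\gamma(z)-1$, the measure used by Klamroth and Tind.

### 2.2 Approximation methods

An *admissible subproblem* has the form

$$\max\{s(z):\ z\in Z\cap A\},\tag{3}$$

where $A\subseteq\mathbb R^d$ is closed and convex, and $s:A\to\mathbb R$ is continuous and semistrictly quasiconcave. The latter means that $s(z')>s(z)$ implies $s(z+t(z'-z))>s(z)$ for $0<t<1$. Concave functions have this property. Thus (3) includes the weighted-sums, $e$-constraint and Chebyshev approaches, reference point approaches with concave achievement functions, the direction method, Benson's method and the method of elastic constraints.

An *answer* to (3) is either a report of infeasibility or an optimal vector $\bar z$. The vector may be accompanied by any local information, that is, by any data that are equal for two sets $Z$ which agree in a neighborhood of $\bar z$. For convex $Z$ this includes all supporting hyperplanes at $\bar z$.

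A *method* accesses the problem only through such answers. It chooses each subproblem in view of the earlier answers, and it finally returns a set $B$ that must be contained in $D$. Other computations are not counted. Methods are deterministic unless stated otherwise.

The *worst-case error* of a method is the supremum of $e(B,D)$ over all convex problems and all valid answers. We write $E_m$ for its infimum over all methods that use at most $m$ subproblems.

### 2.3 Covering radii

For a nonempty compact subset $\Omega$ of the unit sphere and a finite set $U$ of unit vectors, let

$$\theta(U,\Omega)=\max_{v\in\Omega}\min_{u\in U}\arccos(u^Tv),\qquad \theta_m(\Omega)=\min_{1\le|U|\le m}\theta(U,\Omega).$$

Put $\Sigma=\{u\in\mathbb R^d_{\geqq}:\|u\|=1\}$, and abbreviate $\theta(U)=\theta(U,\Sigma)$ and $\theta_m=\theta_m(\Sigma)$.

If $\Omega\subseteq\Sigma$, the minimum is attained with $U\subseteq\Sigma$, since taking absolute values of the components of $u$ cannot decrease $u^Tv$. For a single center $u\in\Sigma$ we have $\min_{v\in\Sigma}u^Tv=\min_iu_i$. Hence

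$$0<\theta_m\le\theta_1=\arccos(d^{-1/2})<\pi/2.$$

## 3 Scalarization approaches and the information they provide

### 3.1 Weighted geometric mean approach

For $u\in\Sigma$, consider

$$\max\Big\{G_u(z)=\prod_{i:\,u_i>0}z_i^{\,u_i^2}:\ z\in Z\Big\}.\tag{4}$$

The exponents sum to one, so $G_u$ is concave on $\mathbb R^d_{\geqq}$ and (4) is admissible. A change of units only multiplies $G_u$ by a constant. The optimal value is positive, and so an optimal vector $\bar z$ defines a *multiplier* $y$ by

$$y_i=u_i^2/\bar z_i\quad\text{if }u_i>0,\qquad y_i=0\quad\text{otherwise}.\tag{5}$$

The following properties are known. We include their short proof.

**Theorem 1** (cf. Lozanovskii 1969; Csiszár et al. 1990) *Let the problem be convex.*

(1) *If $\bar z$ solves* (4), *then its multiplier satisfies $\sqrt{y\bar z}=u$ and*
$$y^Tz\le1=y^T\bar z\quad\text{for all }z\in D.\tag{6}$$

(2) *If $\bar z\in Z$ and $y\geqq0$ satisfy* (6), *then $\bar z$ solves* (4) *for $u=\sqrt{y\bar z}$.*

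*Proof* Since $G_u$ is nondecreasing, a solution $\bar z$ of (4) also maximizes $G_u$ over the convex set $D$. The gradient of $\ln G_u$ at $\bar z$ is $y$, and $y^T\bar z=\|u\|^2=1$. This proves the first part.

For the second part, the inequality of the arithmetic and geometric means gives
$$G_u(z)/G_u(\bar z)\le\sum_{i:\,u_i>0}u_i^2z_i/\bar z_i\le y^Tz\le1\quad\text{for }z\in Z.\qquad\square$$

For $w,z\geqq0$ with $w^Tz>0$, define

$$v(w,z)=\frac{\sqrt{wz}}{\sqrt{w^Tz}}\in\Sigma.$$

The square of its $i$th component is the share of criterion $i$ in the weighted sum $w^Tz$. The next inequality shows that one solution of (4) serves all pairs $(w,z)$ whose shares are close to its exponents.

**Theorem 2** *Let $w,z,y,\bar z\geqq0$ with $w^Tz>0$ and $y^Tz\le1$, and put $u=\sqrt{y\bar z}$. Then*

$$w^T\bar z\ \ge\ \big(u^Tv(w,z)\big)^2\,w^Tz.\tag{7}$$

*Proof* By the Cauchy–Schwarz inequality,

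$$w^T\bar z\ge(w^T\bar z)(y^Tz)\ge\Big(\sum_i\sqrt{w_i\bar z_i}\sqrt{y_iz_i}\Big)^2=\Big(\sum_iu_i\sqrt{w_iz_i}\Big)^2.\qquad\square$$

### 3.2 Euclidean reference point approach

For $r\in\mathbb R^d$, the problem

$$\max\{-\|z-r\|^2:\ z\in Z\}\tag{8}$$

is admissible as well. It satisfies an additive counterpart of (7).

**Theorem 3** *Let $Z$ be convex and let $\bar z$ solve* (8). *Then*

$$w^T(z-\bar z)\le\tfrac14\|z+w-r\|^2\quad\text{for all }z\in Z,\ w\in\mathbb R^d.\tag{9}$$

*Proof* Optimality gives $(r-\bar z)^T(z-\bar z)\le0$. Hence $w^T(z-\bar z)\le(w-r+\bar z)^T(z-\bar z)$. Now use $a^Ta'\le\frac14\|a+a'\|^2$. □

### 3.3 A limitation of all admissible subproblems

Let $W\ne\{0\}$ be a closed convex cone; the main case is $W=\mathbb R^d_{\geqq}$. For a unit vector $v\in W$ and $0<c<1$, put

$$Z^0=W\cap\mathbb B,\qquad Z^-=\{z\in Z^0:v^Tz\le c\},\qquad Z^+=\operatorname{conv}(Z^0\cup\{v/c\}).\tag{10}$$

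Thus $Z^-$ arises from $Z^0$ by removing a cap, and $Z^+$ by erecting a cone over it.

**Theorem 4** *For every admissible subproblem and every answer that is valid for $Z^0$, there is a unit vector $u$ such that the same answer is valid for $Z^-$ and for $Z^+$ whenever $u^Tv<c$.*

*Proof* Suppose first that the answer is an optimal vector $\bar z$. Put $u=\bar z/\|\bar z\|$, or choose $u$ arbitrarily if $\bar z=0$. If $u^Tv<c$, then $v^T\bar z<c$, so $Z^-$ agrees with $Z^0$ near $\bar z$.

Next let $z\in Z^+\setminus Z^0$. Then $\|z\|>1$, because $Z^+\subseteq W$. The linear function defined by $z/\|z\|$ is at most one on $Z^0$ and exceeds one at $z$. It therefore exceeds one at $v/c$, that is, $v^Tz/\|z\|>c$. No point sufficiently close to $\bar z$ satisfies both $\|z\|>1$ and $v^Tz/\|z\|>c$. Hence $Z^+$ also agrees with $Z^0$ near $\bar z$.

Consequently $\bar z$ is a local maximizer of $s$ on the convex sets $Z^\pm\cap A$. By semistrict quasiconcavity it is a global one, and the local information is unchanged.

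Suppose now that $Z^0\cap A=\emptyset$. If $W\cap A=\emptyset$, any $u$ will do. Otherwise let $a$ be the point of least norm in $W\cap A$, and put $u=a/\|a\|$. Then $u^Tz\ge\|a\|>1$ on $W\cap A$. If $u^Tv<c$, then $u^Tz\le1$ on $Z^+$. So the subproblem is infeasible for $Z^+$, and hence for $Z^-$. □

We call $u$ the *direction* of the answer. It does not depend on $v$ or $c$.

## 4 Optimal approximation of the nondominated set

### 4.1 Global approximation for convex problems

Fix $U=\{u^1,\dots,u^m\}\subseteq\Sigma$. The *geometric mean method* solves (4) for each $u^j$, obtaining $z^j=z(x^j)$, and computes the multipliers $y^j$ from (5). It returns the hull $B_U$ of $z^1,\dots,z^m$. The multipliers define the outer approximation

$$O_U=\{z\geqq0:\ (y^j)^Tz\le1,\ j=1,\dots,m\}.$$

**Theorem 5** *If $\theta(U)<\pi/2$, then every convex problem satisfies*

$$B_U\subseteq D\subseteq O_U\subseteq\frac1{\cos^2\theta(U)}\,B_U.\tag{11}$$

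*Proof* The first inclusion follows from convexity and the second from (6).

Write $\theta=\theta(U)$, and suppose that $z\in O_U$ but $(\cos^2\theta)z\notin B_U$. Separating this point from $\operatorname{conv}\{z^1,\dots,z^m\}+\mathbb R^d_{\leqq}$ gives $w\geqq0$ with

$$(\cos^2\theta)\,w^Tz>\max_jw^Tz^j\ge0.$$

There is an index $j$ with $(u^j)^Tv(w,z)\ge\cos\theta$. Since $(y^j)^Tz\le1$, Theorem 2 gives $w^Tz^j\ge(\cos^2\theta)\,w^Tz$, a contradiction. □

The choice of scalarization is essential here. Apply any fixed list of weighted sums to the bicriteria set $\{z\geqq0:(z_0/t)^2+z_1^2\le1\}$. As $t\to\infty$, every solution tends to $(1,0)$ or $(0,1)$ after rescaling. In the limit the error of their hull is at least $\sqrt2-1$, however long the list is.

### 4.2 Optimality and convergence rate

**Theorem 6** *For all $k\ge1$ and $m\ge1$,*

$$E_m=\tan^2\theta_m.$$

*This value is attained by the geometric mean method for any $U\subseteq\Sigma$ with $|U|\le m$ and $\theta(U)=\theta_m$.*

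*Proof* Theorem 5 gives $E_m\le\cos^{-2}\theta_m-1=\tan^2\theta_m$.

For the converse, run an arbitrary method on $Z^0=\mathbb R^d_{\geqq}\cap\mathbb B$, and let $u^1,\dots,u^m$ be the directions of its answers. By the definition of $\theta_m$, some $v\in\Sigma$ satisfies $(u^j)^Tv\le\cos\theta_m$ for all $j$. Choose $c$ with $\cos\theta_m<c<1$, and form the convex problems $Z^-$ and $Z^+$ of (10).

By Theorem 4 and induction on the number of subproblems, the run on $Z^0$ is also a valid run on $Z^-$ and on $Z^+$. Let $B$ be its output. Since $B$ must be an inner approximation for $Z^-$, and $v\geqq0$, we have $v^Tz\le c$ on $B$. On the other hand, $v/c\in Z^+$, and $v/c\in(1+\varepsilon)B$ implies $1/c\le(1+\varepsilon)c$. The error on $Z^+$ is therefore at least $c^{-2}-1$. Let $c$ decrease to $\cos\theta_m$. □

The value is the same for methods that must return an outer approximation $O$ with $D\subseteq O\subseteq(1+\varepsilon)D$. The upper bound is contained in (11). For the lower bound, $O$ must contain $v/c$, which forces $1+\varepsilon\ge c^{-2}$ on $Z^-$.

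One iteration of Klamroth and Tind maximizes a gauge. This is a nonconvex problem, which they decompose into weighted-sums problems, one for each facet. Theorem 6 counts each weighted-sums problem that is solved. The following consequence does not depend on how points are found or on what is counted.

**Corollary 1** *Consider the problem $Z^0=\mathbb R^d_{\geqq}\cap\mathbb B$.*

(1) *The hull of any $m$ points of $Z^0$ has error at least $1/\cos\theta_m-1$.*

(2) *Let $B$ and $O$ be formed as in Sect. 4.1 from any $m$ pairs $z^j\in Z^0$, $y^j\geqq0$ that satisfy* (6). *Then $O\subseteq\tau B$ implies $\tau\ge1/\cos^2\theta_m$.*

*Proof* Choose $v\in\Sigma$ at an angle of at least $\theta_m$ from every nonzero $z^j$. Then $v^Tz\le\cos\theta_m$ on the hull, while $v\in Z^0$. This proves the first part. In the second part, (6) forces $y^j=z^j\in\Sigma$. Hence $v/\cos\theta_m\in O$, and the claim follows. □

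Thus the factor in (11), for an optimal $U$, is the square of the best factor that $m$ points achieve on the ball with full knowledge of the problem. For approximations by $m$ points and their supporting hyperplanes, the ball is exactly a hardest problem, for every $k$ and $m$.

Let $\kappa_k$ be the volume of the unit ball of $\mathbb R^k$, let $\omega_k$ be the area of the unit sphere of $\mathbb R^{k+1}$, and let $\vartheta_k$ be the least density of a covering of $\mathbb R^k$ by equal balls.

**Corollary 2**

(1) *For $k=1$ we have $E_m=\tan^2\frac{\pi}{4m}$. An optimal method maximizes $z_0^{q_j}z_1^{1-q_j}$ for $q_j=\frac12\big(1+\cos\frac{(2j-1)\pi}{2m}\big)$, $j=1,\dots,m$.*

(2) *For fixed $k$,*
$$\lim_{m\to\infty}m^{2/k}E_m=\Big(\frac{\vartheta_k\,\omega_k}{2^{k+1}\kappa_k}\Big)^{2/k}.$$

(3) *For all $k$ and $m$,*
$$\tfrac14m^{-2/k}\le\frac{E_m}{1+E_m}\le4\pi^2m^{-2/k}.$$

*Proof* For the first part, divide the quarter circle into $m$ equal arcs and take their midpoints.

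For the second part we use the following fact (see Gruber 1993). The least number of caps of radius $\theta$ that cover a Jordan measurable subset of the sphere of area $a>0$ is asymptotic to $\vartheta_ka/(\kappa_k\theta^k)$ as $\theta\to0$. For $\Sigma$ we have $a=2^{-k-1}\omega_k$.

For the third part, note that $E_m/(1+E_m)=\sin^2\theta_m$. A cap of radius $\theta\le\pi/2$ has area

$$k\kappa_k\sin^k\theta\int_0^1t^{k-1}(1-t^2\sin^2\theta)^{-1/2}\,dt.$$

The integral increases with $\theta$, so the area lies between $\kappa_k\sin^k\theta$ and $\frac12\omega_k\sin^k\theta$. Since $m$ caps of radius $\theta_m$ cover $\Sigma$, we get $m\sin^k\theta_m\ge2^{-k}$.

We can also choose, one after another, $m+1$ points of $\Sigma$ at mutual angles of at least $\theta_m$. The caps of radius $\theta_m/2$ around them do not overlap. Hence $m\sin^k(\theta_m/2)\le\omega_k/\kappa_k\le\pi k\le\pi^k$, and so $\sin\theta_m\le2\pi m^{-1/k}$. □

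For example, eight subproblems approximate every convex bicriteria problem with an error below one percent, and no method does so with seven. For three criteria, $E_m\sim\pi/(\sqrt{27}\,m)$.

Let

$$M(\varepsilon)=\min\{m\ge1:\ \tan^2\theta_m\le\varepsilon\}.$$

By Theorem 6, this is the exact number of subproblems needed for the error $\varepsilon$. Randomization can reduce it only by a limited factor.

**Theorem 7** *Suppose that a randomized method uses at most $m$ admissible subproblems and returns, on every convex problem, a set with $B\subseteq D\subseteq(1+\varepsilon)B$ with probability at least $2/3$. Then $M(\varepsilon)\le Cdm\ln(3m)$ with an absolute constant $C$.*

*Proof* We may assume that exactly $m$ subproblems are solved. Fix an answer on $Z^0=\mathbb R^d_{\geqq}\cap\mathbb B$ for every subproblem, and let $u^1,\dots,u^m$ be the random directions in a run on $Z^0$.

Let $v\in\Sigma$ and $0<c<c_0=(1+\varepsilon)^{-1/2}$. On $Z^\pm$, give the answer fixed for $Z^0$ whenever it is valid, and use the same random choices in all three runs. If $(u^j)^Tv<c$ for all $j$, the outputs on $Z^-$ and $Z^+$ coincide. As in Theorem 6, one of them is then wrong. This event therefore has probability at most $2/3$.

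Let $\mu$ be the distribution of $u^J$ for a uniformly chosen index $J$. It follows that $\mu\{u:u^Tv\ge c\}\ge1/(3m)$. Letting $c$ increase, the same holds for $c=c_0$.

We now use the net theorem (Haussler and Welzl 1987; Blumer et al. 1989). For a probability measure on $\mathbb R^d$ and $0<\alpha\le1/3$, there are at most $C'(d/\alpha)\ln(1/\alpha)$ points of its support that meet every closed halfspace of measure at least $\alpha$, where $C'$ is absolute. With $\alpha=1/(3m)$ this gives a set $U$ of the required size with $\cos\theta(U)\ge c_0$. □

### 4.3 Local approximation for convex problems

Klamroth and Tind (2007, Sect. 4.3) show that it is difficult to confine their refinement to a relevant region when $k\ge2$. In terms of shares, such a restriction is straightforward.

Suppose that $z$ is optimal for (1) with multipliers $\lambda$ and $z_0>0$, and let $w=(1,\lambda)$. For $v=v(w,z)$, the ratio $v_i^2/v_0^2=\lambda_ib_i/z_0$ is the absolute elasticity of the optimal value with respect to $b_i$, wherever that value is differentiable. Bounds on these elasticities describe a region $\Omega\subseteq\Sigma$ that does not depend on the units.

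For a nonempty compact $\Omega\subseteq\Sigma$, define the *local error* of $B$ as the infimum of all $\varepsilon\ge0$ such that

$$w^Tz\le(1+\varepsilon)\sup_{z'\in B}w^Tz'$$

whenever $w\geqq0$ is nonzero, $z$ maximizes $w^Tz$ over $D$, and $v(w,z)\in\Omega$.

**Theorem 8** *For convex problems, the least worst-case local error of a method with $m$ admissible subproblems is $\tan^2\theta_m(\Omega)$. It is attained by the geometric mean method with an optimal covering $U\subseteq\Sigma$ of $\Omega$.*

*Proof* The upper bound follows from (7), applied with the center nearest to $v(w,z)$.

If $\theta_m(\Omega)>0$, repeat the proof of Theorem 6 with $v\in\Omega$ and $\cos\theta_m(\Omega)<c<1$. For $w=v$, the point $z=v/c$ is optimal on $Z^+$, and $v(w,z)=v\in\Omega$. Since $w^Tz=1/c$ and $w^Tz'\le c$ on $B$, the local error is at least $c^{-2}-1$. □

### 4.4 Application in Lagrangian relaxation

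One run of the geometric mean method supplies solutions and multipliers for all right-hand sides of the CP.

**Corollary 3** *Let $S$ be convex, let the criteria be concave, and put $\tau=\cos^{-2}\theta(U)$, where $\theta(U)<\pi/2$. For every $b\geqq0$ for which* (1) *is feasible, two linear programs yield a convex combination $\bar x$ of $x^1,\dots,x^m$ and multipliers $\lambda\geqq0$ with*

$$g_i(\bar x)\ge b_i/\tau\quad(i=1,\dots,k),\qquad \max_{x\in S}\Big\{f(x)+\sum_{i=1}^k\lambda_i(g_i(x)-b_i)\Big\}\le\tau f(\bar x).$$

*In particular, the optimal value of* (1) *is at most $\tau f(\bar x)$.*

*Proof* By (11), the linear program $\max\{z_0:z\in O_U,\ z_i\ge b_i,\ i\ge1\}$ is feasible and bounded. Let $\tilde z$ be optimal, with multipliers $\lambda$ for the constraints $z_i\ge b_i$. Since $Z\subseteq O_U$, the Lagrangian maximum in the statement is at most $\tilde z_0$.

By (11), a second linear program finds convex coefficients $\alpha_j$ with $\sum_j\alpha_jz^j\geqq\tilde z/\tau$. For $\bar x=\sum_j\alpha_jx^j$, concavity gives $z(\bar x)\geqq\tilde z/\tau$. □

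In some applications only Lagrangian relaxations, that is, weighted-sums problems, can be solved. Theorem 6 shows that at least $M(\varepsilon)$ of them are needed. The next result shows that this bound is nearly attained, uniformly in the number of criteria. It uses the center of gravity method of Levin (1965) and Newman (1965), and it counts subproblems only. Since $E_1=k$, it suffices to consider $\varepsilon\le k$.

**Theorem 9** *For $0<\varepsilon\le k$ there is a method that attains an error of at most $\varepsilon$ on every convex problem by solving at most*

$$C\,d^2\ln(d+1/\varepsilon)\,M(\varepsilon)$$

*weighted-sums problems. The constant $C$ is absolute.*

*Proof* We first refine an optimal covering slightly, and then solve each problem (4) approximately.

*Refining the covering.* Take $U$ with $|U|\le M(\varepsilon)$, $\theta(U)<\pi/2$ and $\tan^2\theta(U)\le\varepsilon$. For each $u\in U$, choose an orthonormal basis $e^1,\dots,e^k$ of $u^\perp$, and add the directions of the $2k$ vectors $u+a$ with $a=\pm\sqrt{\varepsilon/d}\,e^i$.

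Every $v\in\Sigma$ is a positive multiple of $u+\xi$ for some $u\in U$ and some $\xi\perp u$ with $\|\xi\|^2\le\varepsilon$. If $\|\xi\|^2\le k\varepsilon/d$, the angle $\varphi$ between $v$ and $u$ satisfies $\tan^2\varphi\le k\varepsilon/d$. Otherwise one of the vectors $a$ satisfies $\xi^Ta\ge\|a\|^2=\varepsilon/d$. The angle $\varphi$ between $v$ and $u+a$ is then acute, and

$$1+\tan^2\varphi=\frac{(1+\|\xi\|^2)(1+\|a\|^2)}{(1+\xi^Ta)^2}\le\frac{1+\varepsilon}{1+\varepsilon/d}\le1+\frac{k\varepsilon}d.$$

After taking absolute values of the components, we obtain $U'\subseteq\Sigma$ with $|U'|\le(2k+1)M(\varepsilon)$ and

$$\cos\theta(U')\ge(1+k\varepsilon/d)^{-1/2}\ge(1+\varepsilon)^{-1/2}+\eta,\qquad\eta=\frac{\varepsilon}{2d^{5/2}}.\tag{12}$$

The last inequality follows from the mean value theorem and $1+\varepsilon\le d$.

*Treating one center.* Fix $u\in U'$, put $\delta=\eta^2/2$, and define

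$$D^\circ=\{y\geqq0:y^Tz\le1\text{ for all }z\in D\},\qquad\psi(y)=\prod_{i:\,u_i>0}(y_i/u_i^2)^{u_i^2}.$$

The function $\psi$ is concave, nondecreasing and positively homogeneous on $\mathbb R^d_{\geqq}$.

Let $Q\supseteq D^\circ$ be the set of all $y\geqq0$ with $y^Tz\le1$ for the points $z$ found so far. We begin by maximizing the $d$ single criteria, with optimal values $z_i^*$. After this, $Q\subseteq\prod_i[0,1/z_i^*]\subseteq dD^\circ$. We keep a vector $\hat y\in D^\circ$, initially zero, and the convex set

$$P=\{y\in Q:\psi(y)\ge\psi(\hat y)\}.$$

As long as $(1-\delta)\max_Q\psi>\psi(\hat y)$, we solve the weighted-sums problem for the centroid $\bar y$ of $P$. If its value is at most one, we replace $\hat y$ by $\bar y$.

Before each such step, $P$ contains $(1-\delta)y^*+\delta D^\circ$, where $y^*$ maximizes $\psi$ on $Q$. Hence $\operatorname{vol}P\ge\delta^d\operatorname{vol}D^\circ>0$, and $\bar y$ is strictly positive.

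After the step, the new set $P$ lies in the old one and in a halfspace whose boundary contains $\bar y$. If the value exceeds one, this halfspace comes from the new point. Otherwise it comes from the gradient of $\psi$ at $\bar y$. By the theorem of Grünbaum (1960), a halfspace bounded by a hyperplane through the centroid contains at most the fraction $1-1/e$ of the volume of a convex body. Initially $\operatorname{vol}P\le d^d\operatorname{vol}D^\circ$, so there are at most $1+3d\ln(d/\delta)$ steps.

At termination, let $\hat z$ maximize $G_u$ over the hull of the points found. Theorem 1, applied to this hull, gives a multiplier $y'\in Q$ with $\psi(y')=1/G_u(\hat z)$. The stopping rule therefore yields $G_u(\hat z)\psi(\hat y)\ge1-\delta$.

Put $\hat u=\sqrt{\hat y\hat z}$. Then $\|\hat u\|^2=\hat y^T\hat z\le1$, and the inequality of the means gives

$$u^T\hat u\ge\prod_{i:\,u_i>0}(\hat u_i/u_i)^{u_i^2}=\sqrt{G_u(\hat z)\psi(\hat y)}\ge1-\delta.$$

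Thus $\|\hat u-u\|\le\sqrt{2\delta}=\eta$.

*Conclusion.* Return the hull $B$ of all points found for all $u\in U'$. Let $z\in D$ and $w\geqq0$ with $w^Tz>0$. By (12), one of the vectors $\hat u$ satisfies $\hat u^Tv(w,z)\ge(1+\varepsilon)^{-1/2}$. Theorem 2 gives $w^T\hat z\ge w^Tz/(1+\varepsilon)$ for the corresponding $\hat z\in B$. Separation, as in Theorem 5, shows that $D\subseteq(1+\varepsilon)B$.

The number of subproblems is at most $(2k+1)M(\varepsilon)\big(d+1+3d\ln(8d^6/\varepsilon^2)\big)$, which has the stated order. □

A weighted sum has the same maximum on $Z$ and on $\operatorname{conv}Z$. For a nonconvex problem, such as an integer program, this method therefore approximates $\operatorname{conv}D$ with the same guarantee.

### 4.5 Hausdorff distance and general ordering cones

The Hausdorff distance depends on the scale, so the size of $Z$ must now be bounded. In this subsection only, we replace the setting of Sect. 2.1 by the following one.

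Let $W\ne\{0\}$ be a closed convex cone of weights, let $\Sigma_W$ be its set of unit vectors, and let $W^-=\{z:w^Tz\le0\text{ for all }w\in W\}$. The problems are the nonempty compact convex sets $Z\subseteq W\cap\mathbb B$. A method returns a set $B\subseteq Z+W^-$, and its error is the Hausdorff distance between $B$ and $Z+W^-$. The choice $W=\mathbb R^d_{\geqq}$ gives the componentwise order. The choice $W=\mathbb R^d$ gives the approximation of arbitrary convex bodies in the unit ball.

**Theorem 10** *Suppose that $\theta=\theta_m(\Sigma_W)<\pi/2$. Then the least worst-case Hausdorff error of a method with $m$ admissible subproblems is $\sin^2\theta$. It is attained by solving* (8) *for the fixed points $r^j=(2\cos\theta)u^j$, where $u^1,\dots,u^m$ are the centers of an optimal covering of $\Sigma_W$.*

*Proof* Let $z^j$ solve (8) for $r^j$, and return $B=\operatorname{conv}\{z^1,\dots,z^m\}+W^-$. By separation, it suffices to find, for each $z\in Z$ and $w\in\Sigma_W$, an index $j$ with $w^T(z-z^j)\le\sin^2\theta$.

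Since $\|z+w\|\le2$, there is $t\ge1$ with $\|z+tw\|=2$. Then $v=(z+tw)/2$ lies in $\Sigma_W$. Choose $j$ with $(u^j)^Tv\ge\cos\theta$. Theorem 3 gives

$$t\,w^T(z-z^j)\le\|v-(\cos\theta)u^j\|^2\le1-\cos^2\theta,$$

and the upper bound follows from $t\ge1$.

For the lower bound we may assume $\theta>0$. Fix $c$ with $\cos\theta<c<1$, and run a method on $cZ^0$. By Theorem 4, after scaling, there is $v\in\Sigma_W$ for which the run is also valid on $cZ^-$ and $cZ^+$. Both sets lie in $W\cap\mathbb B$. The output lies in $cZ^-+W^-$, where $v^Tz\le c^2$, whereas $v\in cZ^+$. The error on $cZ^+$ is thus at least $1-c^2$. Let $c$ decrease to $\cos\theta$. □

For convex sets in the unit disc and $m\ge3$, the value is $\sin^2(\pi/m)$.

### 4.6 Nonconvex problems

We return to the gauge error. Without some convexity assumption, no method has a finite worst-case error. To see this, let $Z$ consist of the $m+1$ points $(t^i,t^{-i},1,\dots,1)$, $i=0,\dots,m$, with $t>1$. One of them is never returned, and deleting it leaves all answers valid. The output must be an inner approximation for the smaller set, so its error on $Z$ is at least $t-1$.

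An exact result is still available for an intermediate class. For $0<p\le1$, write $z^{[p]}=(z_0^p,\dots,z_k^p)$, and call a problem *$p$-convex* if $\{z^{[p]}:z\in D\}$ is convex. This holds if $S$ is convex and the $p$th powers of the criteria are concave. The nonconvex sets $\{z\geqq0:\sum_iz_i^a\le1\}$ with $p\le a<1$ are examples.

**Theorem 11** *Let $0<p\le1$.*

(1) *Let $z^1,\dots,z^m$ solve* (4) *for the centers of an optimal covering $U\subseteq\Sigma$ of $\Sigma$. Let $B$ be the set of all $z\geqq0$ for which $z^{[p]}$ lies in the hull of $(z^1)^{[p]},\dots,(z^m)^{[p]}$. Then every $p$-convex problem satisfies*
$$B\subseteq D\subseteq(\cos\theta_m)^{-2/p}B.$$

(2) *No method with $m$ subproblems that are admissible in the variables $z^{[p]}$ guarantees a smaller factor on all $p$-convex problems.*

*Proof* The map $z\mapsto z^{[p]}$ is an order-preserving homeomorphism of $\mathbb R^d_{\geqq}$. It maps the $p$-convex problems bijectively onto the convex ones, and it turns a factor $\tau$ into $\tau^p$. Since $G_u(z^{[p]})=G_u(z)^p$, it also maps solutions of (4) to solutions of (4). Both parts now follow from Theorems 5 and 6. □

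The subproblems in the first part do not depend on $p$, which is needed only to interpolate between the solutions. The second part covers the $e$-constraint and Chebyshev approaches. For $p<1$ it does not cover general weighted sums.

**Table 1** Least worst-case errors with $m$ subproblems

| Problems | Error measure | Optimal subproblems | Value |
|---|---|---|---|
| Convex | Gauge | Geometric means | $\tan^2\theta_m$ |
| Convex | Local, on $\Omega$ | Geometric means | $\tan^2\theta_m(\Omega)$ |
| Convex $Z\subseteq W\cap\mathbb B$, with $\theta_m(\Sigma_W)<\pi/2$ | Hausdorff | Euclidean reference points | $\sin^2\theta_m(\Sigma_W)$ |
| $p$-convex, with subproblems admissible in $z^{[p]}$ | Gauge | Geometric means | $(\cos\theta_m)^{-2/p}-1$ |

## 5 Conclusions

For methods based on convex scalarizations, worst-case optimal approximation of a convex multiple objective program is equivalent to covering a part of the sphere by equal caps. The equivalence is exact for every number of criteria and every number of subproblems (Table 1). The covering can be computed once and used for all problems. Optimal coverings are not known explicitly for most $m$ when $k\ge2$, but Theorem 5 turns any covering into a certified approximation.

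These are worst-case statements, and adaptation may still save work on an individual problem. The exact optimal errors remain open for methods restricted to weighted sums and for randomized methods. Theorems 7 and 9 determine the corresponding numbers of subproblems only up to logarithmic factors and factors polynomial in $k$. It is also open whether a similar identity holds for general nonconvex problems whose criteria have a bounded range.
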